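# Aggregating regression procedures at the full sample size

Claude

*Autonomous unpublished manuscript*

Yang (2004) bounded the risk of an aggregate of $M$ regression procedures by a multiple of the risk of their best $l_1$-constrained linear combination, plus a remainder. That combination is trained on only a half or a quarter of the data. We obtain an inequality with leading constant one against the combination trained on all $n$ observations, for arbitrary procedures and an arbitrary unknown design distribution. For $M=n^\tau$ the remainder is of order $n^{\tau-1/2}\log n$ if $\tau<\frac14$, $n^{-1/4}$ if $\tau=\frac14$, and $n^{-1/4}(\log n)^{1/2}$ if $\tau>\frac14$. All three orders are optimal under our conditions. In particular, the first logarithm, which is removable for fixed functions, is necessary here even with Gaussian errors. The same aggregate loses at most $O(1/n)$ against any one prescribed estimator, so it also retains the risk bounds obtained by data splitting.

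*Keywords:* convex aggregation; data splitting; minimax lower bound; nonparametric regression; oracle inequality

## 1. Introduction

Let $\Delta$ be a list of $M$ regression procedures. Write $R^*(f;n;\Delta)$ for the smallest squared $L_2$ risk, at sample size $n$, of a linear combination of them with coefficients in the unit $l_1$ ball. Extending work of Juditsky and Nemirovski (2000), Yang (2004, Theorem 1) constructed an aggregate whose risk is at most a constant times

$$R^*(f;n/2;\Delta)+\frac{M\log(1+n/M)}{n}\quad(M<\sqrt n),\qquad R^*(f;n/4;\Delta)+\frac{\log M}{\sqrt{n\log n}}\quad(M\ge\sqrt n).\tag{1}$$

When the candidates are fixed functions, the problem is now well understood. Tsybakov (2003) identified the optimal remainder from $m$ observations as

$$\psi^0_M(m)=\begin{cases}M/m,& M\le\sqrt m,\\ \min\Big\{1,\sqrt{\log(1+M/\sqrt m)/m}\Big\},& M>\sqrt m.\end{cases}$$

Lecué (2013) proved that empirical risk minimization attains it with leading constant one in bounded regression. Wang *et al.* (2014) treated sparse $l_q$ constraints. To apply these results to procedures, one holds out $m$ observations, and the benchmark becomes $R^*(f;n-m;\Delta)$. Splitting can be avoided for affine estimators in fixed design (Leung and Barron 2006; Dalalyan and Salmon 2012; Bellec 2018). In the work closest to ours, Peng (2026) showed that convex aggregation of affine estimators still has rate $\psi^0_M(n)$.

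For general procedures, these results do not control the excess over $R^*(f;n;\Delta)$, although this is the quantity that Yang's Theorem 2 bounds from below. A procedure can be much better with $n$ observations than with fewer. There are also known limits on evaluating algorithms without assumptions (Luo and Barber 2024; Nachum *et al.* 2026).

We show that, when the responses are noisy, the optimal excess over $R^*(f;n;\Delta)$ for $M=n^\tau$ is of order $\psi_M(\sqrt n)$, where

$$\psi_M(m)=\begin{cases}(M/m)\log(1+m/M^2),& M\le\sqrt m,\\ \psi^0_M(m),& M>\sqrt m.\end{cases}$$

Thus the change of regime moves from $M=n^{1/2}$ to $M=n^{1/4}$, and below it there is an additional, unavoidable logarithm. The larger remainder does not weaken (1), because a single estimator satisfies both inequalities.

Several ingredients are borrowed. Hiding an artificial observation at a random position comes from sample amplification (Axelrod *et al.* 2020, 2024), which Feldman *et al.* (2026) apply to the estimation of data-dependent probabilities. Adding the query point to the design is familiar from Vovk (2001). Our update uses the fixed-share rule of Herbster and Warmuth (1998), the influence function of Catoni (2012) and a variance correction in the spirit of Audibert (2009). Favouring one distinguished competitor goes back to Even-Dar *et al.* (2008). The discretization is Maurey's (Pisier 1981), as in the earlier work on convex aggregation. The lower bounds combine a real-valued analogue of threshold secret sharing (Shamir 1979) with random codes near capacity (Han and Verdú 1993; Polyanskiy *et al.* 2010).

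Section 2 presents the estimator and the upper and lower bounds. Section 3 reduces the remainder by means of a pilot estimator. Section 4 discusses computation and the role of noise. The lower bounds are proved in Section 5.

## 2. Risk bounds at the full sample size

We observe independent copies $Z^n=(X_i,Y_i)_{i=1}^n$ of $(X,Y)$, with $n\ge2$, and estimate $f(x)=E(Y\mid X=x)$. The distribution $P_X$ is unknown and unrestricted, and $\|\cdot\|$ is the norm of $L_2(P_X)$. A procedure $\delta$ producing $\hat f_n$ has risk $R(f;n;\delta)=E\|f-\hat f_n\|^2$. If $\Delta=\{\delta_1,\dots,\delta_M\}$ produces $\hat f_{1,n},\dots,\hat f_{M,n}$, put

$$\hat f_\theta=\sum_j\theta_j\hat f_{j,n},\qquad R^*(f;n;\Delta)=\inf_{\|\theta\|_1\le1}E\|f-\hat f_\theta\|^2 .$$

We use three conditions.

**H1.** $\|f\|_\infty\le A$ and $\max_jE\|\hat f_{j,n}\|^2\le A^2$, with $A$ known.

**H2.** $\operatorname{Var}(Y\mid X)\le\bar\sigma^2$, with $\bar\sigma$ known.

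**H3.** There are a known probability measure $Q$ on $\mathbb R$ and a constant $\kappa$, which may be unknown, such that $Q(\cdot)\le\kappa P(Y\in\cdot\mid X=x)$ for almost all $x$.

In Yang's model $Y=f(X)+\sigma\varepsilon$, H3 holds with $Q$ uniform on $[-1,1]$ whenever $\varepsilon$ has a positive continuous density, known or not. This covers his Gaussian, double exponential and $t$ examples, though H3 is not a formal consequence of his condition A3.

### 2.1. A refitting algorithm for combining procedures

Let $g_0,g_1,\dots$ be finitely many procedures with values in $[-A,A]$, and let $\pi_k>0$ be prior weights summing to one. Fix $\gamma\in[0,\frac12]$, and set $\eta=(4\bar\sigma^2+25A^2)^{-1}$ and $\phi(t)=1+t+t^2/2$.

A *round* consists of predictions $p_k\in[-A,A]$ and a response $y$. Given a probability vector $w$, put

$$\bar p=\sum_kw_kp_k,\qquad z_k=p_k-\bar p,\qquad r_k=2(y-\bar p)z_k-z_k^2/2 .$$

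The round updates $w$ to $w^+$, where

$$\tilde w_k=\frac{w_k\phi(\eta r_k)}{\sum_lw_l\phi(\eta r_l)},\qquad w_k^+=\Big(1-\frac1n\Big)\big\{(1-\gamma)\tilde w_k+\gamma1_{\{k=0\}}\big\}+\frac{\pi_k}{n}.$$

The estimate at a point $x$ is computed as follows.

*Step 1.* Give $x$ an artificial response drawn from $Q$, and insert this pair into $Z^n$ at a uniformly random position. Call the resulting list of $N=n+1$ pairs $S_1$.

*Step 2.* For $t=1,\dots,n-1$, choose a uniform position $I_t$ in $S_t$. Fit every $g_k$ to the other $n$ pairs and predict at the design point in position $I_t$. These predictions and the response in position $I_t$ form round $t$. Replace that response by a new draw $U_t$ from $Q$ to obtain $S_{t+1}$.

*Step 3.* For $0\le u<n$, obtain $w^{(u)}$ by updating $\pi$ with rounds $u,u-1,\dots,1$, in this order.

*Step 4.* Return $n^{-1}\sum_{u<n}\sum_kw_k^{(u)}g_k(x;Z^n)$.

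Call this procedure $\tilde\delta$. Every fit uses exactly $n$ pairs, and the fits in Step 4 use the original data. The weights depend on $x$. The auxiliary randomness can be averaged out without increasing the risk.

**Proposition 1.** *Assume $\|f\|_\infty\le A$ and H2. Suppose that $P_X\otimes Q$ has a density $\ell$ with respect to the law of $(X,Y)$. Let $\xi=N^{-1}\sum_{i=1}^N\ell(X_i,Y_i)-1$ for $N$ independent copies, and let $L_k=\log(n/\pi_k)$. Then, for every $k$,*

$$\eta\{R(f;n;\tilde\delta)-R(f;n;g_k)\}\le L_k(n^{-1}+E\xi_+)+2n^{-1}+2\gamma.\tag{2}$$

*Moreover,*

$$\eta\{R(f;n;\tilde\delta)-R(f;n;g_0)\}\le\frac{2\log(1/\pi_0)+4}{n}+L_0E(\xi-\gamma)_+.\tag{3}$$

**Proof.** Consider first one update, in which only $y$ is random, with mean $\mu\in[-A,A]$ and variance at most $\bar\sigma^2$. Put $e_k=(\mu-\bar p)^2-(\mu-p_k)^2$. Then

$$Er_k=e_k+z_k^2/2,\qquad \sum_kw_kr_k=-\tfrac12\sum_kw_kz_k^2,\qquad Er_k^2\le z_k^2/\eta .$$

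Hence the denominator of $\tilde w_k$ has mean at most one. Since $\phi(t)\phi(-t)=1+t^4/4$, we have $\log\phi(t)\ge-\log\phi(-t)\ge t-t^2/2$. Jensen's inequality gives

$$E\log(\tilde w_k/w_k)\ge\eta e_k.\tag{4}$$

Let $\Omega$ consist of a list $S_0$ of $N$ independent copies of $(X,Y)$ and an independent sequence $(I_t,U_t)_{t\ge0}$. Performing Step 2 at $t=0$ produces a round 0 and a list $S_1$. The pairs outside position $I_0$ and the design point at $I_0$ have the law of a sample and an independent query point, and $S_1$ is then as in Step 1. So the expected squared error for $f$ in round 0 is the risk at sample size $n$.

Put $T\Omega=(S_1,(I_t,U_t)_{t\ge1})$. One uniformly chosen response has been replaced by a draw from $Q$, so

$$\text{the law of }T\Omega\text{ has density }1+\xi\text{ with respect to the law of }\Omega.\tag{5}$$

Let $W_u(\Omega)$ be the result of updating $\pi$ with rounds $u-1,\dots,0$. Then $w^{(u)}=W_u(T\Omega)$, and updating it with round 0 gives $W_{u+1}(\Omega)$. Fix $k$, and put $\Phi_u=-\log W_{u,k}(\Omega)\in[0,L_k]$. Let $D_u$ be the risk of the mixture with weights $w^{(u)}$ minus the risk of $g_k$.

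Given $(I_0,T\Omega)$, the weights $w^{(u)}$ and the predictions in round 0 are fixed, while the response has its true conditional law. By (4) and (5),

$$\eta D_u\le E\{(1+\xi)\Phi_u\}-E(-\log\tilde w_k),\tag{6}$$

where $\tilde w$ is the intermediate vector in that update. Since $-\log\tilde w_k\ge\Phi_{u+1}-2/n-2\gamma$,

$$\eta D_u\le E\Phi_u-E\Phi_{u+1}+L_kE\xi_++2/n+2\gamma .$$

Averaging over $u<n$ and using convexity of the risk proves (2).

For $k=0$, concavity of the logarithm gives $\Phi_{u+1}\le-(1-\gamma)\log\tilde w_0+2/n$. Hence $-\log\tilde w_0\ge(1+\gamma)\Phi_{u+1}-4/n$, and (6) yields

$$\eta D_u\le(1+\gamma)(E\Phi_u-E\Phi_{u+1})+L_0E(\xi-\gamma)_++4/n .$$

Averaging proves (3). □

### 2.2. Discretizing the linear combinations

For $1\le s\le n$ let $\Theta_s=\{z/s:z\in\mathbb Z^M,\ \|z\|_1\le s\}$, so that $|\Theta_s|\le\binom{2M+s}{s}$. For each $s$ and $\theta\in\Theta_s$, clip $\hat f_\theta$ to $[-A,A]$ and give it prior weight $(2n|\Theta_s|)^{-1}$. Let $\delta_0$ be any further procedure, and take its clipped version as $g_0$, with $\pi_0=\frac12$. Denote by $\delta^*$ the algorithm of Section 2.1 applied to this list, with $\gamma=(\log n)/(2\sqrt n)$.

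### 2.3. An upper bound without loss of observations

**Theorem 1.** *Under H1–H3, for every list $\Delta$ of $M$ procedures and every procedure $\delta_0$,*

$$R(f;n;\delta^*)\le\min\Big\{R^*(f;n;\Delta)+C\psi_M(\sqrt n),\ \ R(f;n;\delta_0)+\frac Cn\Big\},$$

*where $C$ depends only on $A$, $\bar\sigma$ and $\kappa$. For $M$ of order $n^\tau$,*

$$\psi_M(\sqrt n)\asymp\begin{cases}n^{\tau-1/2}\log n,&0\le\tau<\frac14,\\ n^{-1/4},&\tau=\frac14,\\ n^{-1/4}(\log n)^{1/2},&\frac14<\tau<\infty.\end{cases}\tag{7}$$

**Remark 1.** If Yang's conditions also hold and $\delta_0$ is his estimator, then $\delta^*$ satisfies (1). If $\delta_0$ is an optimal aggregate based on $m$ held-out observations, then $\delta^*$ inherits its bound $R^*(f;n-m;\Delta)+C\psi_M^0(m)$. The full-sample inequality holds in addition.

**Proof of Theorem 1.** Fix $\theta$ with $\|\theta\|_1\le1$. Consider the random vector that equals $\operatorname{sign}(\theta_j)$ times the $j$th unit vector with probability $|\theta_j|$, and zero otherwise. The average $\theta'$ of $s$ independent copies lies in $\Theta_s$, and a variance calculation gives $E\|f-\hat f_{\theta'}\|^2\le E\|f-\hat f_\theta\|^2+A^2/s$. Clipping does not increase the risk.

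By H3, $0\le\ell\le\kappa$, so $E\xi_+\le(\kappa/N)^{1/2}$. Thus (2) gives, with $m=\sqrt n$,

$$R(f;n;\delta^*)-R^*(f;n;\Delta)\le C\min_{s\le n}\Big\{\frac1s+\frac{\log|\Theta_s|+\log n}{m}\Big\}.\tag{8}$$

We show, for any $m\in[\sqrt n,n]$, that (8) implies the bound $C\psi_M(m)$.

If $M\le\sqrt m$, take $s=\lceil m/M\rceil$. Then $\log|\Theta_s|\le2M\log\{e(1+m/M^2)\}$. Also $\log n\le CM\log(1+m/M^2)$, as one sees by treating $M\le m^{1/4}$ and $M>m^{1/4}$ separately.

If $M>\sqrt m$, put $l=\log(1+M/\sqrt m)$. For $l\ge m$, the trivial risk bound $4A^2$ suffices. Otherwise take $s=\lceil\sqrt{m/l}\rceil$. Then $\log|\Theta_s|\le s\log\{e(1+2M/s)\}\le Csl$, and every term in (8) is $O(\sqrt{l/m})$. This proves the first bound.

Hoeffding's inequality gives $E(\xi-\gamma)_+\le\kappa\exp\{-(\log n)^2/(2\kappa^2)\}\le Cn^{-2}$. The second bound now follows from (3). □

### 2.4. Matching lower bounds

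**Theorem 2.** *Let $X$ be uniform on $[0,1]$, let $M\ge2$, and let $n$ be sufficiently large.*

(i) *There is a list $\Delta$ of $M$ procedures with values in $[-2,2]$ such that every procedure $\delta$ satisfies*
$$R(f;n;\delta)-R^*(f;n;\Delta)\ge c\,\psi_M^0(\sqrt n)$$
*for some $f$ with $\|f\|_\infty\le1$, in the model where $Y$ equals $2f(X)$ or $0$, each with probability $\frac12$. Here $c>0$ and the threshold for $n$ are absolute.*

(ii) *Let $Y=f(X)+\varepsilon$ with independent standard normal $\varepsilon$, and let $M\le n^\tau$ for a fixed $\tau<\frac14$. There is a list $\Delta$ of $M$ procedures, with $\|\hat f_{j,n}\|\le4$ for every sample, such that every procedure $\delta$ satisfies*
$$R(f;n;\delta)-R^*(f;n;\Delta)\ge c_\tau\frac{M\log n}{\sqrt n}$$
*for some $f$ with $\|f\|_\infty\le1$. If $\tau<\frac1{10}$, the procedures can be chosen with values in $[-4,4]$. Here $c_\tau>0$ and the threshold for $n$ depend only on $\tau$.*

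Both models satisfy H1–H3 with $A=4$, $\bar\sigma=1$ and $\kappa=10$. In (i), $Q$ is the point mass at zero. Hence all three orders in (7) are optimal under the conditions of Theorem 1.

**Remark 2.** For Gaussian errors, Theorem 2 gives the exact order when $\tau<\frac14$. For larger $\tau$, adding zero candidates gives the exponent $\frac14$ but not the logarithmic factor. For Gaussian errors and uniformly bounded candidates, the setting of Yang's lower bound, it gives the exact order when $\tau<\frac1{10}$. We do not determine the order in this narrower class for larger $\tau$.

## 3. Aggregation with a pilot estimator

In smooth problems, $R^*(f;n;\Delta)$ may be much smaller than $n^{-1/2}$. The remainder then decreases too, provided the artificial responses resemble real ones.

Suppose that $Y=f(X)+\varepsilon$, where $\varepsilon$ is independent of $X$ and has a known positive density $h$ with

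$$\int\frac{h(y-t)^2}{h(y)}\,dy\le1+C_ht^2\qquad(|t|\le2A).\tag{9}$$

Gaussian, double exponential and $t$ densities satisfy (9). Let $\bar f$ be any estimator with values in $[-A,A]$ based on the first $\lfloor n/2\rfloor$ observations. Put $r=\min\{1,\max(n^{-1},E\|f-\bar f\|^2)\}$.

**Corollary 1.** *Under H1, H2 and (9), there is a procedure $\delta^{**}$, not depending on $r$, such that*

$$R(f;n;\delta^{**})-R^*(f;n;\Delta)\le C\psi_M\big(\sqrt{n/r}\big)\le C'M\log n\,\sqrt{r/n},$$

*where the constants depend only on $A$, $\bar\sigma$ and $C_h$.*

**Proof.** Take $\gamma=0$. In Steps 1 and 2 use only the positions after the first $\lfloor n/2\rfloor$, and draw the artificial response at a point $x$ from $h(\cdot-\bar f(x))$. Conditionally on the first $\lfloor n/2\rfloor$ observations, the proof of (2) applies, with $\xi+1$ equal to the average of $h(Y_i-\bar f(X_i))/h(Y_i-f(X_i))$ over the remaining positions. By (9), $E\xi^2\le Cr/n$. Hence (8) holds with $m=\sqrt{n/r}\in[\sqrt n,n]$. □

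In particular, suppose that $r=O(R^*(f;n;\Delta))$ and $nR^*(f;n;\Delta)/(M\log n)^2\to\infty$. Then the risk of $\delta^{**}$ is at most $(1+o(1))R^*(f;n;\Delta)$. A pilot with the right rate is thus converted into an estimator with the right constant.

## 4. Computation and the role of noise

The grids can be avoided for large $M$ when the candidates are bounded by $A$. Use the $2M$ procedures $\pm\hat f_{j,n}$ with a uniform prior, $\gamma=0$, $r_k=2(y-\bar p)z_k$ and an arbitrary $\eta>0$. The argument for (4) now gives

$$E\log(\tilde w_k/w_k)\ge2\eta(\mu-\bar p)z_k-C\eta^2.$$

Average this over $k$ with weights representing $\hat f_\theta$, and use convexity of the squared error. The proof of (2) then bounds the excess over $R^*(f;n;\Delta)$ by $C\eta+C\log(Mn)/(\eta\sqrt n)$. The best $\eta$ gives $Cn^{-1/4}\{\log(Mn)\}^{1/2}$, which is optimal for $\tau>\frac14$. Each prediction takes $n$ fits of each candidate and $O(n^2M)$ further operations.

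Condition H3 cannot simply be dropped. Let $X$ be uniform on $\mathbb F_2^n$ and $Y=f(X)=J(-1)^{\langle\beta,X\rangle}$, with a uniform prior on $\beta\in\mathbb F_2^n$ and $J\in\{-1,1\}$. With probability above $\frac14$, the design points form a basis. Each value of $J$ then determines one function consistent with the data. The two functions are equally likely and disagree on half of the space. Let two candidates return these functions on this event, and the Bayes estimator otherwise. The Bayes risk exceeds the average risk of the candidate with the correct $J$ by at least $\frac18$.

## 5. Proofs of the lower bounds

Put $p=M-1$. In both constructions we draw at random a parameter, which determines $f$ and a coefficient vector. We may also draw *public* variables, on which all procedures are allowed to depend. It suffices to bound from below the Bayes risk minus the average risk of the specified combination, and then to fix a favourable value of the public variables.

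The candidates will be specified on an event $\mathcal E$ determined by the public variables, the sample and the query point. Outside $\mathcal E$, the first $p$ candidates are zero and the last is twice the Bayes estimator. The last coefficient is always $\frac12$, so only $\mathcal E$ contributes to the difference of risks.

### 5.1. A linear model with many nuisance parameters

Let $a_i\sim N(0,I_d)$, $v_i\sim N(0,I_p)$, $e_i\sim N(0,1)$, $\beta\sim N(0,L^2I_d)$ and $\theta\in\mathbb R^p$ be independent, with $E\|\theta\|_2^2\le1$. Define

$$y_i=\langle a_i,\beta\rangle+\langle v_i,\theta\rangle+e_i.\tag{10}$$

The next lemma says that $d+t$ such values act as only $t$ observations on $\theta$.

**Lemma 1.** *Let $0\notin S$ and $|S|=d+t$, with $t\ge2$. Let $\hat\beta$ be the least squares coefficient of $y_S$ on $(a_i)_{i\in S}$. Given the $a_i$ and $v_i$, observing $y_S$ is equivalent to observing $\hat\beta$ and $\Xi\theta+e'\in\mathbb R^t$, and*

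$$y_0=\langle a_0,\hat\beta\rangle+\omega(\langle\tilde v,\theta\rangle+\tilde e).$$

*These variables have the following properties.*

(a) *The entries of $\Xi,\tilde v,e',\tilde e$ are independent standard normal variables, independent of $\theta$ and the $a_i$. The pair $(\Xi,\tilde v)$ is a function of the $a_i$ and $v_i$, and $(e',\tilde e)$ is independent of these.*

(b) *$\omega$ is a function of the $a_i$, and $\omega^2$ has the law of $1+\chi_d^2/\chi_{t+1}^2$ with independent chi-squares.*

(c) *Replacing $\hat\beta$ by an independent $N(0,L^2I_d)$ vector changes its joint law with $(\theta,(a_i,v_i,e_i)_i)$ by at most $\sqrt{2d}/L$ in total variation.*

**Proof.** Let $\mathbf A$ and $\mathbf V$ have rows $a_i$ and $v_i$, $i\in S$. Let the columns of $\mathbf H$ be an orthonormal basis of the orthogonal complement of the range of $\mathbf A$, and put $\mathbf l=\mathbf A(\mathbf A^\top\mathbf A)^{-1}a_0$. Take

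$$\Xi=\mathbf H^\top\mathbf V,\quad e'=\mathbf H^\top e_S,\quad\omega^2=1+\|\mathbf l\|_2^2,\quad\tilde v=\frac{v_0-\mathbf V^\top\mathbf l}{\omega},\quad\tilde e=\frac{e_0-\langle\mathbf l,e_S\rangle}{\omega}.$$

Part (a) follows from $\mathbf H^\top\mathbf l=0$, and (b) is the usual law of an inverse Wishart quadratic form. Finally, $\hat\beta-\beta$ is a function of variables independent of $\beta$, and $E\|\hat\beta-\beta\|_2^2\le2d/(t-1)$. Translating $N(0,L^2I_d)$ by $w$ changes it by at most $\|w\|_2/L$ in total variation. This gives (c). □

### 5.2. Proof of Theorem 2(i)

*The prior on $\theta$.* Put $m=\sqrt n$, $l=\log(1+M/\sqrt m)$ and

$$s=\min\{p,\lceil\sqrt{m/l}\rceil\},\qquad b=\lfloor p/s\rfloor,\qquad\alpha=\tfrac1{200}\min\Big\{\frac1s,\sqrt{\frac{\log(2b)}m}\Big\}.$$

Take $s$ disjoint groups of $b$ coordinates. Independently in each group, set one uniformly chosen coordinate equal to $\pm\alpha$ with a uniform sign. All other coordinates are zero. Then $\|\theta\|_1\le1$, and $\rho=\|\theta\|_2$ satisfies

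$$\rho\le\tfrac1{200},\qquad\rho^2=s\alpha^2\ge c\,\psi_M^0(m).\tag{11}$$

Indeed, if $M\le\sqrt m$, then $s=p$. Otherwise $\log(2b)\ge cl$, $s\ge c\sqrt{m/l}$ and $1/s\ge\frac12\min\{1,\sqrt{l/m}\}$.

For $t\le4m$, the posterior mean $\bar\theta$ given $(\Xi,\Xi\theta+e')$ satisfies

$$E\|\theta-\bar\theta\|_2^2\ge0.9\rho^2.\tag{12}$$

To see this, let $q$ be the posterior on the $2b$ configurations of one group, and let $u$ be the uniform law. The function $(x\log x-x+1)/(x-1)^2$ is decreasing, and for $x>1$ it is at least $(\log x)/\{2(x-1)\}$. Hence $\mathrm{KL}(q\,\|\,u)\ge\frac12\log(2b)\|q-u\|_2^2$. Conditioning on the other groups bounds the mutual information $E\,\mathrm{KL}(q\,\|\,u)$ by $t\alpha^2/2$. The group contributes at most $2\alpha^2\|q-u\|_2^2$ to $\|\bar\theta\|_2^2$. Thus $E\|\bar\theta\|_2^2\le2\rho^2t\alpha^2/\log(2b)\le\rho^2/10$, which is (12).

*The regression function.* By a measure-preserving map, let $X$ determine independent variables $a\sim N(0,I_d)$, $v\sim N(0,I_p)$ and $j$ uniform on $\{1,\dots,D\}$. Here $d=\lfloor n/2-2\sqrt n\rfloor$. The parameter consists of $\beta$, $\theta$ and independent standard normal variables $e(1),\dots,e(D)$. With $\Phi$ the normal distribution function, put

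$$G(y)=\epsilon\big\{\lfloor\epsilon^{-1}\cos(y/n^{1/4})\rfloor+\Phi(y)\big\},\qquad f(X)=\tfrac12G\big(\langle a,\beta\rangle+\langle v,\theta\rangle+e(j)\big).$$

The function $G$ is injective, never zero, and within $\epsilon$ of $\cos(y/n^{1/4})$. So the responses reveal exactly the arguments $y_i$ of $G$ for $i\in S=\{i:Y_i\ne0\}$. Index the query point by 0.

All losses below are bounded. For fixed $n$ and $M$, we can therefore take $D$, $L$ and $1/\epsilon$ so large that three substitutions have an arbitrarily small effect. We treat the $e(j_i)$ as independent, make the replacement in Lemma 1(c), and replace the target $2f(X_0)$ by $F=\cos(y_0/n^{1/4})$.

*The candidates.* Put $t=|S|-d$ and $\bar\omega=\omega/n^{1/4}$, and let $\mathcal E=\{m\le t\le4m,\ \frac13\le\bar\omega\le1\}$. Chebyshev's inequality and Lemma 1(b) give $P(\mathcal E)\ge\frac12$ for large $n$. Define

$$\varphi=\langle a_0,\hat\beta\rangle/n^{1/4},\qquad\mu_0=e^{-\bar\omega^2/2}\cos\varphi,\qquad\zeta=-\bar\omega e^{-\bar\omega^2/2}\sin\varphi .$$

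On $\mathcal E$, the first $p$ candidates are $\sqrt{2/\pi}\,\zeta\operatorname{sign}(\tilde v_j)$ and the last is $\mu_0$. The coefficient vector is $(\theta/2,\frac12)$.

*Comparison of risks.* Write $\|W\|_{\mathcal E}^2=E(W^21_{\mathcal E})$ and $\Gamma=\|\zeta\|_{\mathcal E}$. As $L\to\infty$, the conditional mean of $\sin^2\varphi$ given $S$ and the $a_i$ tends to $\frac12$. Hence $\Gamma\ge\frac18\ge20\rho$ for large $L$.

Let $z=\langle\tilde v,\theta\rangle\sim N(0,\rho^2)$. Given the data, the query point and $\theta$, the mean of $F$ is

$$\mu=e^{-\bar\omega^2/2}\cos(\varphi+\bar\omega z),\qquad\text{and}\qquad\|\mu-\mu_0-\zeta z\|_{\mathcal E}\le\|z^2/2\|_{\mathcal E}\le\rho^2 .$$

By Lemma 1(a) and (12), every predictor $g$ of $F$ satisfies

$$\|\mu-g\|_{\mathcal E}\ge\|\zeta\langle\tilde v,\theta-\bar\theta\rangle\|_{\mathcal E}-\rho^2\ge(\sqrt{0.9}-0.05)\Gamma\rho .$$

If $g^*$ is twice the specified combination, then $\|\mu-g^*\|_{\mathcal E}\le(\sqrt{1-2/\pi}+0.05)\Gamma\rho$. Therefore

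$$\|F-g\|_{\mathcal E}^2-\|F-g^*\|_{\mathcal E}^2\ge\Gamma^2\rho^2/3.$$

Dividing by four and applying (11) completes the proof. □

### 5.3. Transmitting a real number through Gaussian noise

A response with Gaussian noise cannot reveal a value in (10) precisely. We therefore assign a block of about $k$ observations to each value, where $\sqrt n/2\le k\le n$.

Let $I=E\log\{1+\tanh(1+\varepsilon)\}>0$ and $K=\lceil e^{kI}\rceil$. A *codebook* consists of independent uniform signs $x_{q,l}(i)$, for $q\in\mathbb Z$, $1\le l\le K$ and $i\ge1$. To transmit $y$, put $q_0=\lfloor n^3y\rfloor$, draw $l_0$ uniformly, and set

$$F_i=x_{q_0,l_0}(i),\qquad Y_i=F_i+\varepsilon_i.$$

Given $F_i$, the response has density $(1+F_i\tanh)\bar h$, where $\bar h$ is the equal mixture of the $N(\pm1,1)$ densities. The *record* consists of the codebook and $Y_1,\dots,Y_N$, where $N$ now denotes an independent count. The *target* is $F=F_{N+1}$.

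Put $\Lambda_{q,l}=\prod_{i\le N}\{1+x_{q,l}(i)\tanh Y_i\}$. Call the block *open* if $\Lambda_{q_0,l_0}\ge Kn^{13}$, *closed* if $\Lambda_{q_0,l_0}\le Kn^{-13}$, and *intermediate* otherwise. The count and the status are jointly independent of $y$. The *decoder* returns a pair with $|q|\le n^9$ and $\Lambda_{q,l}\ge Kn^{13}$ if one exists, and is silent otherwise. We use two facts.

**(D)** If $|y|\le n^6$, then, except with probability $3n^{-4}$, the decoder returns $(q_0,l_0)$ on an open block and is silent on any other. This follows from Markov's inequality, since every false pair has $E\Lambda_{q,l}=1$.

**(C)** After a change of at most $n^{-6}$ in total variation, the record of a closed block is independent of $y$. Indeed, take the reference law under which the responses are independent with density $\bar h$ and independent of the codebook. On the event that the block is closed, the record has density

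$$K^{-1}\sum_l\Lambda_{q_0,l}\,1\{\Lambda_{q_0,l}\le Kn^{-13}\}.$$

Given the responses, this has variance at most $n^{-13}$ and a mean not depending on $q_0$. Replace it by that mean.

For a law $\nu$ of $y$, let $m_\nu=E_\nu(F\mid\text{record})$.

**Lemma 2.** *Let $N$ be Poisson with mean $k$, or binomial with success probability at most $\frac12$ and mean within $\sqrt k$ of $k$. The following hold for large $n$.*

(a) *For any laws $\nu,\nu'$, we have $E_{\nu'}(m_{\nu'}-m_\nu)^2\le Ck^{-1/2}\,\mathrm{KL}(\nu'\,\|\,\nu)$.*

(b) *Let $\nu=N(\mu,\sigma^2)$ with $|\mu|\le n^5$ and $1\le\sigma\le n^5$, and put $U=(y-\mu)/\sigma$. Let $\zeta=\operatorname{Cov}_\nu(U,F\mid\text{record})$ if the decoder is silent and $E_\nu(U^2\mid\text{record})\le\log^2n$. Let $\zeta=0$ otherwise. Then $|\zeta|\le\log n$ and*

$$E_\nu\{U(F-m_\nu)\zeta\}=E_\nu\zeta^2\ge ck^{-1/2}.$$

*Moreover, $\Psi=\sqrt k\,E_\nu(\zeta^2\mid U)$ satisfies $E\Psi^r\le C_r$ for every $r\ge1$.*

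**Proof.** By the local limit theorem, $P(N=j)\le Ck^{-1/2}$ for all $j$. For each fixed $w$, also $P(N=j)\ge c_wk^{-1/2}$ when $|j-k|\le w\sqrt k+1$.

(a) After $j$ responses, the predictive density of the next one is $(1+m_{\nu,j}\tanh)\bar h$, where $m_{\nu,j}$ is $m_\nu$ for $N=j$. Pinsker's inequality, the chain rule and data processing give $\sum_jE_{\nu'}(m_{\nu',j}-m_{\nu,j})^2\le C\,\mathrm{KL}(\nu'\,\|\,\nu)$. Now average over $N$.

(b) Let $H_j$ be the conditional mean of $U$ given the codebook and $j$ responses. Let $\zeta_j$ be the corresponding conditional covariance of $U$ and $F_{j+1}$. Bayes' formula gives

$$H_{j+1}-H_j=\frac{\zeta_j\tanh Y_{j+1}}{1+m_{\nu,j}\tanh Y_{j+1}}.$$

The conditional variance of this increment is $\zeta_j^2\int\bar h\tanh^2/(1-m_{\nu,j}^2\tanh^2)$. The integral lies between $\int\bar h\tanh^2>0$ and $\int\bar h\sinh^2<\infty$. Thus $\sum_j\zeta_j^2$ is comparable to the predictable quadratic variation $\langle H\rangle_\infty$. The martingale inequality $E\langle H\rangle_\infty^r\le C_r\sup_jE|H_j|^{2r}$, valid for $r\ge1$ (Burkholder 1973), proves the assertion about $\Psi$.

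Let $j_\pm$ be the integers nearest to $k\pm w\sqrt k$. After $j_\pm$ responses, $\log\Lambda_{q_0,l_0}$ has mean $j_\pm I$ and variance $O(k)$. So the block is open at $j_+$, and closed at $j_-$, each with probability $1-O(w^{-2})$.

At $j_+$, estimate $U$ by its decoded value clipped to $[-\log n,\log n]$, or by zero if the decoder is silent. By (D), $E(U-H_{j_+})^2\le O(w^{-2})+o(1)$.

At $j_-$, (C) shows that the joint law of $U$ and the record is within $O(w^{-2})+o(1)$ of a product law with the same first marginal. Hence $E|H_{j_-}|=E(U\operatorname{sign}H_{j_-})\le O(w^{-1})+o(1)$. Also $EH_{j_-}^2\le3^{1/3}(E|H_{j_-}|)^{2/3}$, by Hölder's inequality.

For a large absolute $w$, therefore, $EH_{j_+}^2-EH_{j_-}^2\ge\frac12$. It follows that $\sum_{j_-\le j<j_+}E\zeta_j^2\ge c$, and so $E\zeta_N^2\ge ck^{-1/2}$.

It remains to pass from $\zeta_N$ to $\zeta$. We have $\zeta_N^2\le E(U^2\mid\text{record})\operatorname{Var}(F\mid\text{record})$. By (D), the second factor has integral $O(n^{-4})$ over the event that the decoder returns a pair. The first factor has a bounded exponential moment. So the two truncations remove only $O(n^{-2})$ from $E\zeta_N^2$. The stated identity follows by conditioning on the record. □

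### 5.4. Proof of Theorem 2(ii)

Put $\varrho=2p$ for the first assertion, and $\varrho=p^2\log^6n$ for the assertion with $\tau<\frac1{10}$. For a small absolute constant $c_0>0$, set

$$B=\big\lfloor(c_0p\sqrt n/\log n)^{2/3}\big\rfloor,\qquad k=\frac n{2B},\qquad R=\frac{p\log n}{\sqrt\varrho}.$$

In both cases, for large $n$,

$$n^{1/4}\le B\le\sqrt n,\qquad\log(\sqrt B/\varrho)\ge c_\tau\log n.\tag{13}$$

Call a probability or a total variation distance *negligible* if it is $O(n^{-2})$.

*The regression function.* Set $f=0$ on half of $[0,1]$. Divide the other half into $B$ equal blocks, and each block into $D$ equal cells. Draw $y_1,\dots,y_B$ from (10), with $L=n^3$ and $\theta\sim N(0,I_p/\varrho)$. The dimension $d$ is specified below. Block $b$ transmits $y_b$ using its own codebook: on its $i$th cell, $f$ equals the corresponding sign $F_i$. We take $D$ so large that repeated cells may be ignored. The codebooks, $d$ and all the $a_b,v_b$ are public.

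The block counts $N_1,\dots,N_B$ have a bounded density with respect to independent Poisson variables of mean $k$. That density is

$$P\Big\{\mathrm{Poi}(n/2)=n-\sum_bN_b\Big\}\Big/P\{\mathrm{Poi}(n)=n\}\le C.\tag{14}$$

For a Poisson count, the Berry–Esseen theorem shows that a block is open with probability $p_1=\frac12+o(1)$, and intermediate with probability at most $C\log n/\sqrt k$.

Suppose the query point lies in block $b$. Among the *other* blocks, let $S$ be the open ones and $S^+$ those not closed. Put $u=|S^+\setminus S|$. By (14),

$$Eu\le CB\log n/\sqrt k\le Cc_0p.\tag{15}$$

Let $n'=n-\sum_{b'\ne b}N_{b'}$. By (14) and Chebyshev's inequality, there is an absolute $C_0$ for which

$$\mathcal E_0=\big\{|n'/(B+1)-k|\le\sqrt k,\ \ \big||S|-Bp_1\big|\le C_0\sqrt B\big\}$$

has probability at least $\frac12$. Given the other counts, $N_b$ is binomial with parameters $n'$ and $1/(B+1)$. So Lemma 2 applies on $\mathcal E_0$.

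Choose $d$ uniformly among the integers within $(C_0+1)\sqrt B$ of $Bp_1$. Put $t=|S|-d$ and $\mathcal E=\mathcal E_0\cap\{\varrho\le t\le\sqrt B\}$. Given any counts and statuses in $\mathcal E_0$, all integers $t$ in this range have the same probability, of order $B^{-1/2}$.

By (D), the candidates can recover $S$ and the values $\lfloor n^3y_i\rfloor$, $i\in S$, except with negligible probability. They fill in the fractional parts with independent public uniform variables. Since $e_i$ is standard normal, this substitution changes the joint law in (10) by at most $Bn^{-3}$. We may therefore evaluate the candidates as if they knew $S$ and $y_S$ exactly.

*The candidates.* Apply Lemma 1, with $b$ in place of the index 0. Given $\Xi$ and $\Xi\theta+e'$, the law of $\theta$ is $N(\bar\theta,\Sigma)$, where $\Sigma=(\varrho I_p+\Xi^\top\Xi)^{-1}$. Put

$$V=\tilde v^\top\Sigma\tilde v,\qquad w=\frac{\tilde v}{\sqrt{1+V}},\qquad\mu=\langle a_b,\hat\beta\rangle+\omega\langle\tilde v,\bar\theta\rangle,\qquad\sigma^2=\omega^2(1+V).$$

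After the negligible change in Lemma 1(c), $\nu=N(\mu,\sigma^2)$ is the conditional law of $y_b$ given $y_S$ and the $a_i,v_i$. By Chebyshev's inequality, the conditions $|\mu|,\sigma\le n^5$ fail with negligible probability, even after a union bound over blocks.

Compute $m_\nu$ and $\zeta$ from the record of block $b$, with the query cell as target. Fix a small absolute $\lambda\in(0,1]$. On $\mathcal E$, set

$$\hat f_{j,n}=2R\lambda\zeta w_j\quad(j\le p),\qquad\hat f_{M,n}=2(m_\nu-\lambda\zeta\langle w,\bar\theta\rangle).$$

Except with negligible probability, $\|\theta\|_1\le R$. The coefficients $(\theta/(2R),\frac12)$ are then admissible, and give the predictor

$$m_\nu+\lambda\zeta z,\qquad z=\langle w,\theta-\bar\theta\rangle.$$

In the exceptional case use any admissible coefficients.

Finally, replace all candidates by zero if one of them violates the norm bound in the theorem or exceeds $n^{1/4}$ in absolute value. We show at the end that this has negligible probability. Losses may then be capped at $4\sqrt n$, so each negligible change affects a risk by $O(n^{-3/2})$.

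*The gain from knowing $\theta$.* Condition on $d$ and on the other counts and statuses, within $\mathcal E$. Given also $y_S$ and the $a_i,v_i$, the variables $U=(y_b-\mu)/\sigma$ and $z$ are jointly centred normal, with

$$\operatorname{Var}U=1,\qquad\operatorname{Cov}(U,z)=\operatorname{Var}z=\vartheta:=\frac V{1+V}.$$

Hence $E(z\mid U)=\vartheta U$ and $E(z^2\mid U)\le\vartheta(1+U^2)$. Given $U$, the record and the target are independent of $z$. By Lemma 2(b), for $\lambda$ small enough,

$$E(F-m_\nu)^2-E(F-m_\nu-\lambda\zeta z)^2\ge\vartheta\big[2\lambda E\zeta^2-\lambda^2E\{(1+U^2)\zeta^2\}\big]\ge\frac{c\vartheta}{\sqrt k}.$$

Now $\operatorname{tr}\Sigma\ge p^2/\operatorname{tr}\Sigma^{-1}$ and $E\operatorname{tr}\Sigma^{-1}=p(\varrho+t)\le2pt$. So $\operatorname{tr}\Sigma\ge p/(4t)$ with probability at least $\frac12$. The Paley–Zygmund inequality gives $P(V\ge\frac12\operatorname{tr}\Sigma\mid\Sigma)\ge\frac1{12}$. Thus $E\vartheta\ge cp/t$, and the combination improves on $m_\nu$ by at least

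$$\frac{cp}{t\sqrt k}.\tag{16}$$

*The gain available without $\theta$.* Give the Bayes estimator the statuses of the other blocks and the exact values $y_{S^+}$. This can only reduce its risk. Make the negligible changes in (C) and in Lemma 1(c), now for $S^+$. The other records then carry no further information about $y_b$. Its conditional law is $\nu^+=N(\mu_+,\sigma_+^2)$, defined like $\nu$ but from $S^+$. By Lemma 2(a), no estimator improves on $m_\nu$ by more than

$$E(m_{\nu^+}-m_\nu)^2\le Ck^{-1/2}E\,\mathrm{KL}(\nu^+\,\|\,\nu).$$

The variable $U$ does not involve $\beta$, so $EU^2=1$ still holds. Consequently $E\,\mathrm{KL}(\nu^+\,\|\,\nu)=E\log(\sigma/\sigma_+)$. Lemma 1(b) gives

$$E\log(\omega^2/\omega_+^2)\le E\log\chi_{t+u+1}^2-E\log\chi_{t+1}^2\le2u/t .$$

Let $J(t)=E\log(1+V)$ when $\Xi$ has $t$ rows. This function does not depend on $d$, is decreasing, and lies in $[0,1]$. The improvement available to any estimator is therefore at most

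$$Ck^{-1/2}\{u/t+J(t)-J(t+u)\}.\tag{17}$$

Subtract (17) from (16) and average over $d$, using $\sum_t\{J(t)-J(t+u)\}\le u$. The query point lies in a block with probability $\frac12$, and $P(\mathcal E_0)\ge\frac12$. So the Bayes risk exceeds the average risk of the combination by at least

$$\frac1{\sqrt{Bk}}\big\{(cp-C\,Eu)\log(\sqrt B/\varrho)-C\,Eu\big\}-O(n^{-3/2}).$$

For $c_0$ small enough, (13), (15) and $Bk=n/2$ show that this is at least $c_\tau M\log n/\sqrt n$.

*The norms of the candidates.* Regard $\zeta$ as a function of the query point, equal to zero outside $\mathcal E$. Gaussian tail bounds give $\|w\|_\infty\le\log n$ and $\|\bar\theta\|_1\le R$ in all blocks, except with negligible probability. Then, before the final replacement,

$$|\hat f_{j,n}|\le2+2R(\log n)|\zeta|\le n^{1/4}\qquad(1\le j\le M).\tag{18}$$

If $\varrho=p^2\log^6n$, then $R=(\log n)^{-2}$, and (18) bounds every candidate by 4.

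If $\varrho=2p$, we must bound $\|\zeta\|$. By (14), we may take independent Poisson counts. Condition on $d$, all the variables in (10) and the set of all open blocks. On open blocks $\zeta=0$. Every remaining block uses the same set $S$, so its law $\nu$ is now fixed, and the records of these blocks are independent.

Let $Z_b\in[0,\log^2n]$ be the average of $\zeta^2$ over such a block, omitting the restriction on $n'$ in $\mathcal E_0$. The $Z_b$ are conditionally independent. A block fails to be open with probability at least $\frac13$, so the conditional mean of $Z_b$ is at most $3\Psi_b/\sqrt k$, with $\Psi_b$ as in Lemma 2(b).

Fix $0<\epsilon<\frac14-\tau$. By Lemma 1(c) and the moment bounds in Lemma 2(b), $\max_b\Psi_b\le n^\epsilon$ except with negligible probability. Chernoff's inequality then gives, with the same qualification,

$$\|\zeta\|^2\le\frac1{2B}\sum_bZ_b\le C\Big(\frac{n^\epsilon}{\sqrt k}+\frac{\log^4n}{B}\Big)\le Cn^{\epsilon-1/4}.$$

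Since $R^2\le n^\tau\log^2n$, (18) yields $\|\hat f_{j,n}\|\le2+o(1)$. In both cases the final replacement has negligible probability. □
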